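\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\epsilon}

\title{Exact Error Exponents for Detecting a Man-in-the-Middle Who Keeps Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how reliably a learning agent can detect a man-in-the-middle who sends arbitrary feedback and keeps learning from the Markov decision process it has hijacked. Let $t_a$ and $t_b$ be the learning times of the agent and the adversary, and let $t_c$ be the length of the attack. We prove that the minimax probability of sustained, undetected harm is $(t_b/\min\{t_a,t_c\})^{\kappa+o(1)}$, and we find $\kappa$ for every false-alarm exponent. For a model-based agent in a tabular system and slowly vanishing false alarms, $\kappa$ is the minimum of $\frac12\sum_z d_z(1-\sqrt{\mu(z)/\lambda(z)})_+^2$ over harmful occupancy measures $\mu$. Here $\lambda$ is the intended occupancy and $d_z+1$ is the number of successors of the state-action pair $z$. As a consequence, the training time needed against an attack that occupies a fraction $\nu$ of the time is at least exponential in $1/\nu^2$. We also find the exponent of an agent that retains only the optimal Q-function. Such an agent can be deceived forever, even with exact knowledge of that function, in systems where a model-based agent detects every harmful attack.
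\end{abstract}

\section{Introduction}

A controller that reaches its plant through a network can be cut off from it without noticing. In a man-in-the-middle (MITM) attack, the adversary drives the plant with its own inputs and shows the controller fabricated measurements. If it knows the dynamics and sees the control signal, it can simulate the plant perfectly. Defenses against such an adversary therefore limit its access. Watermarking hides part of the control signal~\cite{SK}, and the stealthiness bounds of~\cite{BPG,RP} concern attacks on the actuation channel.

In a \emph{learning-based attack}, introduced by Khojasteh et al.~\cite{KKFJ}, the adversary holds both channels but must learn the dynamics. Rangi et al.~\cite{RKF} bound the deception time for linear plants known to the controller. Their adversary simulates its current estimate, and the attack that meets their bound stops learning at the hijack. Fisher information has been used to design inputs that slow such learning~\cite{ZS}.

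Rani and Franceschetti~\cite{RF} let the agent be a learner too. Their Bellman deviation detector compares the reported trajectory with a learned Q-function. They conclude that a training time $t_a=\Theta(t_b)$ is necessary and sufficient, that detection extends to intermittent attacks, and that model-free and model-based detection have the same order of efficiency. Their adversary simulates one fixed estimate, and what it does with the real plant plays no part in the analysis.

An adversary who holds the real plant, however, receives one real transition for each one that it forges. Its model error tends to zero during the attack, and it may pass real randomness into the forgery in any way it likes. Its only handicap is that a plant driven somewhere harmful yields data about the wrong state-action pairs. We compute exactly what this handicap is worth.

\subsection{Contributions}
\begin{enumerate}
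\item \textbf{The full error tradeoff.} Theorem~\ref{thm:main} gives the optimal deception exponent as a function of the false-alarm exponent, over all detectors and all causal adversaries. Both errors decay polynomially in time.
\item \textbf{An optimal detector.} It accumulates the squared deviation of a running estimate over all time scales. We show that an adversary who passes this test could compress the real trajectory below Rissanen's bound~\cite{Ris}.
\item \textbf{An optimal attack.} It couples the scores of real and forged data, so that no information is wasted in the directions where information is scarce.
\item \textbf{Detection efficiency.} Error probability $\delta$ takes $t_a=t_b\,\delta^{-1/\kappa^*+o(1)}$ training steps, for an explicit $\kappa^*$. When $\kappa^*>0$ this confirms the linear dependence on $t_b$ found in~\cite{RF}. For a model-free agent, however, no amount of training need suffice.
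\end{enumerate}

The attack is a causal relative of sample amplification~\cite{AGSV,AGHSV}, which enlarges one batch of samples within a given total variation distance. Passing through a Gaussian approximation of a sufficient statistic is an idea used in~\cite{AGHSV}. Our proofs also use the online Newton step~\cite{HAK} and the classical change of measure to a tilted law~\cite{Bla}.

\section{Mathematical Preliminaries and Notation}

The state set $\mathcal X$ and action set $\mathcal U$ are finite, and $z=(x,u)$ denotes a pair. The plant has transition law $p_\theta(y|z)$ with $\theta\in\bar\Theta$, where $\Theta\subset\R^d$ is bounded, open and convex. The map $\theta\mapsto p_\theta$ is affine and injective. All the $p_\theta$ have the same support, on which the Markov decision process (MDP) is communicating. This covers linear mixture models and the \emph{tabular class}, which consists of all laws on a given support whose nonzero entries are at least a given constant. The reward function $R(z,y)$ is known. Reward noise of known law can be simulated, so we omit it.

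For weights $\mu$ on pairs, the Fisher information is
\[
J_\theta(\mu)=\sum_z\mu(z)\sum_y\frac{\nabla p_\theta(y|z)\nabla p_\theta(y|z)^\top}{p_\theta(y|z)} ,
\]
with the inner sum over the support. It is positive definite when all weights are positive.

A trajectory can be generated from independent \emph{lists}, one for each pair. List $z$ has i.i.d.\ entries with law $p_\theta(\cdot|z)$, and each visit to $z$ reads the next entry. Given positive integers $b=(b_z)$, the $i$th \emph{$b$-unit} consists of the $i$th group of $b_z$ entries from every list $z$. Units are i.i.d.\ with Fisher information $J_\theta(b)$. Let $S_\vt$ be the score of a unit at $\vt$. Affinity gives $\E_\theta S_\vt=J_\vt(b)(\theta-\vt)$, so
\begin{equation}\label{eq:zeta}
\zeta=\vt+J_\vt(b)^{-1}S_\vt
\end{equation}
is a bounded unbiased estimate of $\theta$. Its covariance at $\theta=\vt$ is $J_\vt(b)^{-1}$.

We write $|v|_C^2=v^\top Cv$, $D(\cdot\|\cdot)$ for relative entropy, and $c$ for positive constants that may change. Besides standard concentration inequalities, we use three known facts.
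\begin{itemize}
\item[(F1)] Under a stationary policy of full support with occupancy $\mu_\theta$, the visit counts satisfy $|N_t(z)-t\mu_\theta(z)|\le\eta\max\{t,t_b\}$ for all $t$ and $z$, with probability at least $1-e^{-ct_b}$. This holds for fixed $\eta>0$ and large $t_b$, uniformly in $\theta$.
\item[(F2)] (Zhai~\cite[Thm.~1.1]{Zhai}) A sum of $m$ i.i.d.\ centered vectors in $\R^d$ of norm at most $B$ can be coupled with a centered Gaussian of the same covariance, at $L^2$ distance at most $5\sqrt d\,B(1+\log m)$.
\item[(F3)] (Sion~\cite{Sion}) If $f(v,w)$ is continuous, convex in $v$ on a compact convex set and concave in $w$ on a convex set, then $\min_v\sup_wf=\sup_w\min_vf$.
\end{itemize}
Proofs are in the appendices.

\section{Problem Statement}

Fix a nominal plant $\theta_0\in\Theta$. The agent runs a fixed stationary policy $\pi$ of full support, whose occupancy on plant $\theta$ is $\lambda_\theta$. Every phase starts from a fixed state.

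\textbf{Training.} After $t_a$ private steps the agent retains a record $Z$, with law $\mathsf Z_\theta$, that informs it about a quantity $\psi(\theta)\in\R^k$. Let $\mathcal F=\{\theta\in\bar\Theta:\psi(\theta)=\psi(\theta_0)\}$. We make two assumptions.
\begin{itemize}
\item[(A1)] $\psi$ is continuous. Near $\mathcal F$ it is $C^2$, with Jacobian $L_\theta$ of rank $k$. The set $\mathcal F\cap\Theta$ is dense in $\mathcal F$.
\item[(A2)] There are an estimate $\hat\psi(Z)$ and a constant $c_0$ such that, for all $\theta,\theta'$ and $s>0$,
\[
\Pr\nolimits_\theta(|\hat\psi-\psi(\theta)|>s)\le c_0e^{-t_as^2/c_0},\qquad
D(\mathsf Z_\theta\|\mathsf Z_{\theta'})\le c_0\big(1+t_a|\psi(\theta)-\psi(\theta')|^2\big).
\]
\end{itemize}
We also allow $t_a=\infty$, which means $Z=\psi(\theta)$.

The \emph{model-based agent} keeps its whole training trajectory under $\pi$, and $\psi(\theta)=\theta$. The \emph{model-free agent} has $\psi(\theta)=Q^*_\theta$, the optimal Q-function for discount $\gamma$, and knows it exactly or up to Gaussian error of order $t_a^{-1/2}$. In the tabular class, $Q^*$ satisfies (A1) if the optimal actions at $\theta_0$ are unique and $y\mapsto R(z,y)+\gamma V^*(y)$ is nonconstant on the support of each $z$. Indeed, the Bellman equation makes $\mathcal F$ convex, and the greedy policy is constant near it.

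\textbf{Learning and attack.} The adversary watches $t_b$ steps under $\pi$, independent of $Z$ given $\theta$. It then holds both channels for $t_c$ steps. At each step it sees the agent's action, applies an action of its own, sees the real next state, and reports any state it likes. Its strategy is causal and otherwise arbitrary.

\textbf{Harm.} Let $\mathcal K$ be a relatively open convex set of distributions on pairs, such as those whose average cost exceeds a tolerance. The attack is \emph{harmful} if the empirical occupancy of the real plant over the first $t$ attack steps lies in $\mathcal K$ for every $t\in[t_b,t_c]$. Let $\mathcal M$ be the polytope of stationary occupancies of $\theta_0$. Let $\mathcal H$ be the set of full-support elements of $\mathcal K\cap\mathcal M$, assumed nonempty.

\textbf{Detection.} As in~\cite{RF}, a detector sees $Z$ and the reported trajectory. It has \emph{level} $\alpha$ if, without an attack, it raises an alarm with probability at most $\alpha$ on every plant in $\bar\Theta$. An adversary could guess any single plant, so we draw $\theta$ uniformly from the cube $B_r$ of half-width $r$ around $\theta_0$. Both sides may know $\theta_0$ and $r$.

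\medskip
\textbf{Problem Statement:} Determine the deception probability
\[
\beta_r=\inf_{\text{detectors of level }\alpha}\ \sup_{\text{adversaries}}\ \Pr(\text{harm and no alarm}).
\]
Put $T=\min\{t_a,t_c\}$ and $\tau=\log(T/t_b)$. We work along any sequence of problems with
\begin{equation}\label{eq:regime}
t_b\to\infty,\quad \tau\to\infty,\quad \tau=o(t_b),\quad \alpha\to0,\quad \tau^{-1}\log(1/\alpha)\to a\in[0,\infty).
\end{equation}
A claim holds \emph{for small $r$} if, for every sufficiently small fixed $r>0$, it holds from some point of the sequence on.

\section{A Detection Algorithm Based on Cumulative Deviation}

\subsection{Algorithmic Description}

\begin{definition}[Information Ratios]
Let $\Sigma_\theta(\mu)=L_\theta J_\theta(\mu)^{-1}L_\theta^\top$ be the Cram\'er--Rao covariance for $\psi$. For $\theta'\in\mathcal F$ and $\mu\in\mathcal H$, let $\rho(\theta',\mu)=(\rho_1,\dots,\rho_k)$ be the eigenvalues of $\Sigma_{\theta'}(\lambda_{\theta'})\Sigma_{\theta_0}(\mu)^{-1}$.
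\end{definition}

Each ratio compares the rate at which the adversary learns a component of $\psi$ with the rate at which an honest run of plant $\theta'$ would reveal it.

\begin{definition}[Deception Exponent]
Let $\kappa(a)=\inf_{\theta'\in\mathcal F,\,\mu\in\mathcal H}F_a(\rho(\theta',\mu))$, where
\[
F_a(\rho)=\min\Big\{\tfrac12\sum_{i}(1-g_i\sqrt{\rho_i})_+^2\ :\ g_i\ge1,\ \tfrac12\sum_i(g_i-1)^2\le a\Big\}.
\]
\end{definition}

For example, if all the ratios equal $\rho\le1$, then $\sqrt{2F_a}=(\sqrt k(1-\sqrt\rho)-\sqrt{2a\rho})_+$.

\medskip
\noindent\textbf{Algorithm 1 (Cumulative Deviation Test).} The parameters are a reference plant $\theta'$, a unit size $b'$, an integer period $q$, a gain matrix $G$, a weight $C\succeq0$, a threshold $\xi$ and a radius $\varrho$. Put $T'=\lfloor T/\tau^2\rfloor$, $n=\lfloor t_b/q\rfloor$ and $n'=\lfloor T'/q\rfloor$.
\begin{enumerate}
\item Sort the reported transitions into $b'$-units. Fail if, for some $i\in[n,n']$, unit $i$ is incomplete at time $qi$.
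\item Compute $\zeta_i$ from unit $i$ by \eqref{eq:zeta} with $\vt=\theta'$. Let $\vt_n$ be the mean of $\zeta_1,\dots,\zeta_n$, and for $i>n$ let $\vt_i=\vt_{i-1}+G(\zeta_i-\vt_{i-1})/i$.
\item Pass if and only if $|\vt_i-\theta'|\le\varrho$ for all $i\in[n,n']$ and
\[
q\sum_{i=n}^{n'}|\psi(\vt_i)-\hat\psi|_C^2\le\xi\tau .
\]
\end{enumerate}

Our detector runs finitely many of these tests. It raises an alarm if $\hat\psi$ is close to $\psi(\theta_0)$ and all of them fail.

For $\psi=Q^*$, the difference $\psi(\vt_i)-\hat\psi$ is a linear image of the mean Bellman deviations of $\hat\psi$ under $p_{\vt_i}$. The test of~\cite{RF} looks at such deviations once, at the end. Algorithm~1 sums their squares over time.

\subsection{Correctness of the Algorithm}

The first result is a large-deviation form of the Cram\'er--Rao bound. It limits the probability that the adversary tracks $\psi$ better than its data allow. Fix $\mu^\circ\in\mathcal H$. For $\eps\in(0,1)$, the set $\mathcal H_\eps=(1-\eps)(\bar{\mathcal K}\cap\mathcal M)+\eps\mu^\circ$ is a compact convex subset of $\mathcal H$. Define
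\[
\Gamma(C,\mu)=\tr\big[C(\Sigma_{\theta_0}(\mu)^{-1}+C)^{-1}\big]\in[0,k].
\]

\begin{thm}\label{thm:track}
Fix $C\succeq0$, $\xi\ge0$ and $\eps\in(0,1)$, and let $\Gamma_*=\min_{\mu\in\mathcal H_\eps}\Gamma(C,\mu)$. For small $r$, every adversary and all estimates $v_t$ computed from its information at attack step $t$ satisfy
\[
\Pr\Big(\text{harm},\ \sum_{t_b<t\le T'}|v_t-\psi(\theta)|_C^2\le\xi\tau\Big)\le
\exp\Big(-\frac\tau2\big[\Gamma_*-\xi-(k+1)\eps\big]\Big).
\]
\end{thm}

An honest plant, in contrast, does allow accurate tracking.

\begin{thm}\label{thm:fa}
Let $\theta'\in\mathcal F$ and $\Sigma'=\Sigma_{\theta'}(\lambda_{\theta'})$. Let $\ell,\eps>0$ and $0\preceq C\prec\ell\Sigma'^{-1}$. Put
\[
\Xi(C,\ell)=\tr\big[C(\Sigma'^{-1}-C/\ell)^{-1}\big],\qquad \xi=2\ell a+\Xi(C,\ell)+\eps .
\]
There are $b',q,G,\varrho$ such that, without an attack, Algorithm~1 fails with probability $o(\alpha)$, uniformly over the plants in a neighborhood of $\theta'$.
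\end{thm}

Optimizing over $C$ and $\ell$ gives the guarantee of the detector.

\begin{thm}\label{thm:det}
For every $\eps>0$ and small $r$, a detector of the above form has level $\alpha$ and satisfies $\Pr(\text{harm and no alarm})\le e^{-(\kappa(a)-\eps)\tau}$ against every adversary.
\end{thm}

\subsection{Optimal Attack}

The attack rests on a way of turning real units into forged ones.

\begin{lemma}[Score Coupling]\label{lem:channel}
Let $P_\theta$ and $P'_\theta$ be positive $C^2$ families of laws on finite sets, indexed by a compact ball, with Fisher informations $J(\theta)$ and $J'(\theta)$. Let $A$ be a fixed matrix with $A^\top J'A\preceq J$ on the ball. For every $\vt$ in the ball and every $m\ge1$ there is a channel with the following property. For every $\vt+h$ in the ball, an input with law $P_{\vt+h}^{\otimes m}$ gives an output whose log-density with respect to $P_\vt'^{\otimes m}$ is
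\[
(Ah)^\top S+h^\top\Delta+O(m^2|h|^2).
\]
Here $S$ is the total score of the output at $\vt$, and $\Delta$ has $L^2(P_\vt'^{\otimes m})$ norm $O(1+\log m)$. The constants are uniform.
\end{lemma}

\noindent\textbf{Algorithm 2 (Score Coupling Attack).} The parameters are $\mu\in\mathcal H$, a local map $\phi$ with $\psi\circ\phi=\psi$, unit sizes $b,b'$, a period $q$, matrices $A,G$, and an integer $n$ proportional to $t_b$. Let $P_\theta$ be the law of a $b$-unit of plant $\theta$, and $P'_\theta$ the law of a $b'$-unit of plant $\phi(\theta)$. Put $s_0=n$, $m_j=\lceil s_j^{1/10}\rceil$ and $s_{j+1}=s_j+m_j$. Let $j^*$ be the first index with $s_j\ge T/q+2n$.
\begin{enumerate}
\item Drive the real plant with the policy $\mu(u|x)$. Sort all real transitions, including those of the learning phase, into $b$-units. Let $\vt_0$ be the mean of the estimates \eqref{eq:zeta}, with $\vt=\theta_0$, from the first $n$ units.
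\item Answer the agent by reading from forged lists, which are extended one block at a time when needed.
\item To make block $j\ge0$, pass the next $m_j$ real units through the channel at $\vt_j$. With $S_j$ the score of the output, set
\[
\vt_{j+1}=\vt_j+GJ'(\vt_j)^{-1}S_j/s_{j+1}.
\]
\item If $t_c>t_a$, stop after block $j^*-1$. Draw $\tilde\theta$ uniformly from the cube of half-width $\tau/\sqrt T$ around $\vt_{j^*}$, and continue the lists i.i.d.\ from plant $\phi(\tilde\theta)$.
\end{enumerate}
Whenever a step is undefined, the adversary produces arbitrary entries.

\begin{thm}\label{thm:att}
For every $\eps>0$ and small $r$, Algorithm~2 with suitable parameters satisfies $\Pr(\text{harm and no alarm})\ge e^{-(\kappa(a)+\eps)\tau}$ against every detector of level $\alpha$.
\end{thm}

When all the ratios exceed one, much more is true.

\begin{thm}\label{thm:blind}
Suppose that $\mathsf Z_\theta$ depends only on $\psi(\theta)$, and that $\Sigma_{\theta'}(\lambda_{\theta'})\succ\Sigma_{\theta_0}(\mu)$ for some $\theta'\in\mathcal F$ and $\mu\in\mathcal H$. For small $r$ there is an attack of infinite duration such that, for every $\theta\in B_r$ and every detector of level $\alpha$,
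\[
\Pr\nolimits_\theta(\text{harm at all }t\ge t_b\text{ and no alarm ever})\ge1-\alpha-O(t_b^{-1/25}).
\]
\end{thm}

\section{Cost-Tradeoff and Convergence Analysis}

Theorems~\ref{thm:det} and~\ref{thm:att} together give our main result.

\begin{thm}\label{thm:main}
Under (A1), (A2) and \eqref{eq:regime}, for every $\eps>0$ and small $r$,
\[
\Big(\frac{t_b}{\min\{t_a,t_c\}}\Big)^{\kappa(a)+\eps}\le\beta_r\le\Big(\frac{t_b}{\min\{t_a,t_c\}}\Big)^{\kappa(a)-\eps}.
\]
\end{thm}

This determines the training time needed for a given confidence, which is called the detection efficiency in~\cite{RF}.

\begin{coro}\label{cor:eff}
The equation $\kappa(a)=a$ has a unique solution $\kappa^*$. Let $t_b\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(t_b)$, and let $t_a=\lceil t_b\delta^{-w}\rceil$ for a fixed $w>0$. For small $r$, the following hold.
\begin{enumerate}
\item If $w\kappa^*>1$, both error probabilities can be made at most $\delta$.
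\item If $w\kappa^*<1$, no detector achieves this, for any $t_c$.
\item If some $\mu\in\mathcal H$ satisfies $\mu\ge(1-\nu)\lambda_{\theta_0}$, then $\kappa^*\le\frac k2(1-\sqrt{1-\nu})^2\le k\nu^2/2$.
\end{enumerate}
\end{coro}

The last hypothesis holds when misdirecting the plant for a fraction $\nu$ of the time is enough to cause harm. The ratio $t_a/t_b$ must then be at least $\delta^{-2/(k\nu^2)+o(1)}$. For comparison, the condition for intermittent attacks in~\cite{RF}, with errors of order $t_a^{-1/2}$ and $t_b^{-1/2}$, asks for a ratio of order $\nu^{-2}$.

\textbf{Model-based agents.} Here $\mathcal F=\{\theta_0\}$. In the tabular class, $J_\theta(\mu)$ has one block for each pair $z$, proportional to $\mu(z)$. Its size $d_z$ is one less than the number of successors of $z$. Hence
\begin{equation}\label{eq:tab}
\kappa(0)=\inf_{\mu\in\mathcal H}\ \frac12\sum_zd_z\Big(1-\sqrt{\mu(z)/\lambda_{\theta_0}(z)}\Big)_+^2 .
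\end{equation}
If every $d_z\ge1$, this is positive whenever $\lambda_{\theta_0}\notin\bar{\mathcal K}$. Every sustained departure from the intended occupancy is then detected, although no signal in the loop is hidden from the adversary.

\textbf{Model-free agents.} Let $\mathbf P_\theta$ be the transition matrix on pairs under the greedy policy, and let $\sigma_\theta^2(z)$ be the variance of $R(z,y)+\gamma V^*(y)$. In the tabular class, differentiating the Bellman equation gives
\begin{equation}\label{eq:Q}
\Sigma_\theta(\mu)=(I-\gamma\mathbf P_\theta)^{-1}\diag\big(\sigma_\theta^2(z)/\mu(z)\big)(I-\gamma\mathbf P_\theta)^{-\top}.
\end{equation}
The adversary may now imitate a noisier plant with the same Q-function. That plant reveals the Q-function more slowly, so it takes less data to forge.

\section{A Random Walk Example}

Let $\mathcal X=\mathbb Z_N$ with $N\ge3$, and $\mathcal U=\{-1,1\}$. The next state is $x+u+\omega$ with slip $\omega\in\{-1,0,1\}$, and the reward is the net advance $u+\omega$. In plant $\theta_0$ each nonzero slip has probability $p<1/3$. We use the tabular class with lower bound $p/2$. The agent steps forward with probability $0.99$. An attack is harmful if the real plant receives the forward action less than $2\%$ of the time.

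For a model-based agent, \eqref{eq:tab} and Jensen's inequality give $\kappa(0)\ge N(1-\sqrt{2/99})^2>0.73N$.

Now let the agent know $Q^*$ exactly, and nothing else. We have $Q^*(x,u)=u+\gamma/(1-\gamma)$ for every $p$, so the plant $\theta'$ with uniform slips lies in $\mathcal F$. Take $\mu(x,1)=0.01/N$ and $\mu(x,-1)=0.99/N$. By \eqref{eq:Q}, $\Sigma_{\theta_0}(\mu)=O(p)$, while $\Sigma_{\theta'}(\lambda_{\theta'})$ is positive definite and does not depend on $p$. For small $p$, Theorem~\ref{thm:blind} applies. The adversary runs the plant backward forever, and no detector does asymptotically better than its false-alarm rate.

\section{Conclusion}

Against an adversary who keeps learning, evidence of an attack accumulates with the logarithm of time, and stops accumulating when the attack outlasts the agent's training. The rate is set by the square roots of the ratios between the information that the adversary receives and the information that it must appear to deliver. An agent that discards its model lets the adversary lower the second quantity, and can lose detection altogether.

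\section{Future Work}

Our exponent is asymptotic for a fixed finite MDP, and the optimal strategies are tuned to $\theta_0$ and $\mathcal K$. We have not tracked how the lower-order terms depend on dimension. We have also fixed the agent's policy. An agent that changes its occupancy on every time scale plays a richer game, whose value remains open, as does the exponent for continuous state spaces.

\appendices

\section{Correctness of the Detection Algorithm}

\subsection{Proof of Theorem~\ref{thm:track}}

Partition $B_r$ into congruent cubes with side between $t_b^{-1/2}/2$ and $t_b^{-1/2}$. It suffices to prove the bound, uniformly, for $\theta$ uniform on one such cube $B$. We condition on the private coins of both parties. The real actions and the $v_t$ are then functions of the real transitions seen so far. We choose a small $\eta>0$ first and $r$ afterwards. Write $L=L_{\theta_0}$ and $J=J_{\theta_0}$.

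\emph{Step 1: a predictor.} We predict the real transitions of the learning phase and of the first $T'$ attack steps. After each attack step $t>t_b$ we insert $d$ auxiliary coin flips, which are also predicted. Coin $i$ has probabilities $\frac12(1\pm\sqrt\eta(\theta_i-\theta^B_i))$, where $\theta^B$ is the center of $B$. After these coins, $v_t$ is supplied as a hint.

The predictor keeps a point $\vt\in B$ and a matrix $H$, starting from $\theta^B$ and $H_0=t_bI$. It predicts each observation by its law under $\vt$. Let $\Phi=\frac12|\vt-\theta|_H^2$. Each update from $(\vt,H)$ to $(\vt^+,H^+)$ ends with a projection onto $B$ in the $H^+$ norm, which cannot increase $\Phi$. We will use
\begin{equation}\label{eq:logdet}
\tr[(H^+)^{-1}(H^+-H)]\le\log(\det H^+/\det H).
\end{equation}

Suppose that an observation has conditional probability $p(\theta)$. Put $S=\nabla p/p(\vt)$ and $\omega=S^\top(\theta-\vt)$. By affinity $p(\theta)/p(\vt)=1+\omega$, and $\omega=O(t_b^{-1/2})$. Update
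\[
H^+=H+(1-2\eta)SS^\top,\qquad \vt^+=\vt+(H^+)^{-1}S .
\]
Expanding the square gives $\Phi^+\le\Phi+\frac{1-2\eta}2\omega^2-\omega+\frac12S^\top(H^+)^{-1}S$. For large $t_b$ we have $\log(1+\omega)\le\omega-\frac{1-\eta}2\omega^2$. With \eqref{eq:logdet}, this yields
\begin{equation}\label{eq:obs}
\log\frac{p(\theta)}{p(\vt)}+\frac\eta2\omega^2\le\Phi-\Phi^++\frac1{2(1-2\eta)}\log\frac{\det H^+}{\det H}.
\end{equation}

In round $t$, let $\bar\vt\in B$ be the point whose $i$th coordinate is that of $\vt$ just before coin $i$. That coin has $\omega^2\ge\frac\eta2(\bar\vt_i-\theta_i)^2$. The terms $\frac\eta2\omega^2$ of the $d$ coins therefore add up to at least $\frac{\eta^2}4|\bar\vt-\theta|^2$.

For the hint, put $\bar v=v_t-\psi(\bar\vt)+L\bar\vt$ and update
\[
H^+=H+L^\top CL,\qquad \vt^+=\arg\min_w\big(|w-\vt|_H^2+|\bar v-Lw|_C^2\big).
\]
At $w=\theta$, the quadratic being minimized is at least $|\theta-\vt^+|^2_{H^+}$. Also $\bar v-L\theta=v_t-\psi(\theta)+O(r)|\bar\vt-\theta|$. For small $r$ we conclude that
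\begin{equation}\label{eq:hint}
\Phi^+-\Phi\le\tfrac12|\bar v-L\theta|_C^2\le\tfrac{1+\eta}2|v_t-\psi(\theta)|_C^2+\tfrac{\eta^2}4|\bar\vt-\theta|^2 .
\end{equation}

\emph{Step 2: compression.} Let $\hat{\mathbf p}$ and $\mathbf p_\theta$ be the probabilities of the whole observation sequence under the predictor and under $\theta$. With $H$ and $\Phi$ at their final values, define
\[
W=\operatorname{vol}(B)\,(2\pi)^{-d/2}(\det H)^{1/2}e^{-\Phi}\ \hat{\mathbf p}/\mathbf p_\theta .
\]
A Gaussian density has integral at most one over $B$, and $\hat{\mathbf p}$ sums to one. Hence $\E W\le1$.

Let $\Lambda=\log(\det H/\det H_0)$, which is at most $d\tau+O(1)$, and let $\Lambda_h$ be the part of $\Lambda$ contributed by hints. Sum \eqref{eq:obs} and \eqref{eq:hint} over all updates. The coin terms cancel the last term of \eqref{eq:hint}. The initial $\Phi$ is $O(1)$, and $\operatorname{vol}(B)(\det H_0)^{1/2}\ge2^{-d}$. Thus, on the event in the theorem,
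\begin{equation}\label{eq:W}
\log W\ge\frac\Lambda2-\frac{\Lambda-\Lambda_h}{2(1-2\eta)}-\frac{1+\eta}2\xi\tau-O(1)\ge\frac{\Lambda_h-\xi\tau}2-O(\eta)\tau-O(1).
\end{equation}

\emph{Step 3: the contribution of the hints.} Let $N_t$ count real transitions in the attack phase, and fix $\eta'>0$. By Azuma's inequality, whatever the actions,
\[
|N_t(z,y)-N_t(z)p_\theta(y|z)|\le\eta't\quad\text{for all }z,y\text{ and }t\ge t_b,
\]
except with probability $e^{-ct_b}$. The empirical occupancy then satisfies the flow equations of $\mathcal M$ up to $O(\eta'+r+1/t)$. Suppose that it also lies in $\mathcal K$. By compactness, for small $\eta'$ and $r$, it is within $\eta$ of some $\mu_t\in\bar{\mathcal K}\cap\mathcal M$.

For $t\ge t_b/\eta$, the matrix $H_0$, the learning phase and the coins contribute $O(\eta t)$ to $H$. After hint $t$ we therefore have $H^+\preceq t(J(\mu_t)+L^\top CL+c\eta I)$, with $c$ independent of $\eta$. Take $\eta$ so small that $c\eta I\preceq\eps J(\mu^\circ)$. Then
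\[
(1-\eps)H^+\preceq t\big(J(\mu)+L^\top CL\big),\qquad \mu=(1-\eps)\mu_t+\eps\mu^\circ\in\mathcal H_\eps .
\]
The Woodbury identity gives $L(J(\mu)+L^\top CL)^{-1}L^\top=(\Sigma_{\theta_0}(\mu)^{-1}+C)^{-1}$. By \eqref{eq:logdet}, hint $t$ adds at least $(1-\eps)\Gamma_*/t$ to $\Lambda_h$. Summing over $t_b/\eta\le t\le T'$ gives $\Lambda_h\ge(\Gamma_*-k\eps-o(1))\tau$.

Insert this in \eqref{eq:W} and apply Markov's inequality to $W$. The theorem follows for small $\eta$, because the term $e^{-ct_b}$ is negligible when $\tau=o(t_b)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:fa}}

Put $J'=J_{\theta'}(\lambda_{\theta'})$ and $C'=L_{\theta'}^\top CL_{\theta'}/\ell$. Since $L_{\theta'}^\top\Sigma'^{-1}L_{\theta'}\preceq J'$, we have $C'\prec J'$. The Woodbury identity gives $\ell\tr[C'(J'-C')^{-1}]=\Xi$. By continuity we can choose $q$, integers $0<b'_z<q\lambda_{\theta'}(z)$ and a symmetric matrix $K$ with
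\[
qC'\prec K\prec J_{\theta'}(b'),\qquad \ell\tr[K(J_{\theta'}(b')-K)^{-1}]<\Xi+\eps/2 .
\]
Use linear coordinates in which $J_{\theta'}(b')=I$. Set $G=(I-K)^{-1}$ and $M=K(I-K)$, so that $0\prec M\preceq I/4$. Let $\varrho$ be a radius within which $\psi$ is $C^2$. Take $\eta>0$ small and $|\theta-\theta'|\le\eta$. By (F1), the test fails at its first step with probability at most $e^{-ct_b}$.

Let $e_i=\vt_i-\theta$ and $V_i=\frac i2|e_i|_M^2$. With $e=e_{i-1}$ and $w=\zeta_i-\theta$,
\[
V_i-V_{i-1}=\tfrac12|e|_M^2+e^\top K(w-e)+\tfrac1{2i}|w-e|_{KG}^2 .
\]
The vector $w$ is bounded, centered and independent of the past, with covariance $I+O(\eta)$. For bounded $X$ we have $\log\E e^X\le\E X+\frac12\E X^2+O(\E|X|^3)$. Apply this to $X=e^\top Kw+\frac1{2i}|w-e|^2_{KG}$ and use $M-2K+K^2=-K$. If $|e|\le\eta$ and $1/i\le\eta$, we get
\[
\log\E[e^{V_i-V_{i-1}}\mid\text{past}]\le-f(e)+\frac{\frac12\tr KG+c\eta}{i},\qquad f(e)=\tfrac12|e|_K^2-c\eta|e|^2,
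\]
with $c$ independent of $\eta$. Because $qC'\prec K$, for small $\eta$ we also have
\[
f(e)\ge\tfrac q{2\ell}|\psi(\theta+e)-\psi(\theta)|_C^2\ge0\qquad(|e|\le\eta).
\]

Bernstein's inequality over a finite net of directions gives $\Pr(\sqrt n|e_n|>s)=O(e^{-s^2/4})$ for $s\le\eta\sqrt n$. Since $V_n\le n|e_n|^2/8$, it follows that $\E[e^{V_n};|e_n|\le\eta]=O(1)$. It also follows that $\Pr(|e_n|>\eta)\le e^{-ct_b}$.

Let $\sigma$ be the first $i\ge n$ with $|e_i|>\eta$, or $n'+1$ if that is smaller. Apply Markov's inequality to the exponential supermartingale stopped at $\sigma$, and note that $\sum_{n<i\le n'+1}1/i\le\tau$. Except with probability $O(e^{-(a+\eta)\tau})=o(\alpha)$,
\[
V_\sigma+\sum_{n\le i<\sigma}f(e_i)\le\big(a+\tfrac12\tr KG+O(\eta)\big)\tau .
\]
If $|e_\sigma|>\eta$, then $V_\sigma$ is at least of order $t_b$, which contradicts this bound. Hence all iterates up to $n'$ stay within $2\eta$ of $\theta'$, and
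\[
q\sum_{i=n}^{n'}|\psi(\vt_i)-\psi(\theta)|_C^2\le(2\ell a+\Xi+\eps/2+O(\eta))\tau .
\]
Finally, (A2) and $T'\le t_a/\tau^2$ give
\begin{equation}\label{eq:hat}
q(n'+1)|\hat\psi-\psi(\theta)|_C^2=O(1)\quad\text{except with probability }c_0e^{-\tau^2/c_0}.
\end{equation}
Replacing $\psi(\theta)$ by $\hat\psi$ thus changes the sum by $O(\sqrt\tau)$, and the test passes. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:det}}

Fix $\theta'\in\mathcal F$. For $\mu\in\mathcal H_\eps$ and $0\preceq C\prec\ell\Sigma'^{-1}$, let
\[
\Psi(\mu;C,\ell)=\tfrac12\Gamma(C,\mu)-\tfrac12\Xi(C,\ell)-\ell a .
\]
With $L=L_{\theta_0}$ and $\Sigma=\Sigma_{\theta_0}(\mu)$ we can write
\begin{gather*}
\Gamma=\tr[L^\top CL(J_{\theta_0}(\mu)+L^\top CL)^{-1}]=k-\tr[\Sigma^{-1}(\Sigma^{-1}+C)^{-1}],\\
\Xi=\ell\big(\tr[\Sigma'^{-1}(\Sigma'^{-1}-C/\ell)^{-1}]-k\big).
\end{gather*}
Matrix inversion is convex, so $\Gamma$ is convex in $\mu$ and concave in $C$. The function $\Xi$ is the perspective of a convex function, so it is jointly convex. Thus (F3) applies to $\Psi$.

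For fixed $\mu$, choose coordinates on $\R^k$ with $\Sigma'=I$ and $\Sigma^{-1}=\diag(\rho_i)$. Take $C$ diagonal, with entries $\ell\sqrt{\rho_i}(1-\sqrt{\rho_i})_+/(\ell+\sqrt{\rho_i})<\ell$. Substitution gives
\[
\Psi=\frac12\sum_i\frac{\ell(1-\sqrt{\rho_i})_+^2}{\ell+\rho_i}-\ell a
=\min_{g\ge1}\Big\{\frac12\sum_i(1-g_i\sqrt{\rho_i})_+^2+\ell\Big(\frac12\sum_i(g_i-1)^2-a\Big)\Big\}.
\]
The supremum over $\ell>0$ is $F_a(\rho)\ge\kappa(a)$. This follows from Lagrange duality if $a>0$, and by letting $\ell\to\infty$ if $a=0$. By (F3), a single pair $(C,\ell)$ satisfies $\min_{\mathcal H_\eps}\Psi\ge\kappa(a)-\eps$. Attach to $\theta'$ the test of Theorem~\ref{thm:fa} for this pair.

Finitely many of the resulting open neighborhoods cover $\mathcal F$. By compactness they cover $\{\theta\in\bar\Theta:|\psi(\theta)-\psi(\theta_0)|\le2\eta_0\}$ for some $\eta_0>0$. Raise an alarm if $|\hat\psi-\psi(\theta_0)|\le\eta_0$ and all these tests fail. The false-alarm probability is $o(\alpha)$, by Theorem~\ref{thm:fa} inside the cover and by (A2) outside it.

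Now consider an attack with $\theta\in B_r$. Outside an event of probability $e^{-c\tau^2}$, we have both \eqref{eq:hat} and $|\hat\psi-\psi(\theta_0)|\le\eta_0$. If there is no alarm, some test has then passed. Its iterates depend only on the reported trajectory, so the adversary can compute $v_t=\psi(\vt_{\lfloor t/q\rfloor})$ at time $t$. We set $v_t=0$ if this is undefined at that time. Passing and \eqref{eq:hat} imply $\sum_{t_b<t\le T'}|v_t-\psi(\theta)|_C^2\le(\xi+\eps)\tau$. By Theorem~\ref{thm:track}, this occurs together with harm with probability at most $\exp(-[\kappa(a)-(k+5)\eps/2]\tau)$. Sum over the tests and rename $\eps$. \hfill$\blacksquare$

\section{Optimal Attack}

\subsection{Proof of Lemma~\ref{lem:channel}}

Evaluate $J$ and $J'$ at $\vt$. Let $U'\sim N(0,mJ')$ and $U''\sim N(0,m(J-A^\top J'A))$ be independent. Then $U=A^\top U'+U''$ has law $N(0,mJ)$. Using (F2) and fresh randomness, draw $X\sim P_\vt^{\otimes m}$ given $U$, and $Y\sim P_\vt'^{\otimes m}$ given $U'$. Their total scores $S_X$ and $S_Y$ are within $O(1+\log m)$ of $U$ and $U'$ in $L^2$. The channel is the conditional law of $Y$ given $X$.

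Since $\E[U''|Y]=0$, the vector
\[
\Delta=\E[S_X|Y]-A^\top S_Y=\E[(S_X-U)+A^\top(U'-S_Y)\mid Y]
\]
has $L^2$ norm $O(1+\log m)$. For input $P_{\vt+h}^{\otimes m}$, the density of the output is $\E[\exp(h^\top S_X+O(m|h|^2))\mid Y]$. As $|S_X|=O(m)$, Jensen's inequality and Hoeffding's lemma show that its logarithm is $h^\top\E[S_X|Y]+O(m^2|h|^2)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:att}}

\emph{Step 1: parameters.} By (A1) and continuity, choose $\theta'\in\mathcal F\cap\Theta$, $\mu\in\mathcal H$ and $g_1,\dots,g_k\ge1$ with
\[
\tfrac12\sum_i(1-g_i\sqrt{\rho_i})_+^2<\kappa(a)+\eps .
\]
We can require $\frac12\sum_i(g_i-1)^2<a$ if $a>0$, and we take all $g_i=1$ if $a=0$.

Write $\bar J=J_{\theta'}(\lambda_{\theta'})$ and $\Sigma'=\Sigma_{\theta'}(\lambda_{\theta'})$. Let $E$ be a linear map from $\R^d$ into $\ker L_{\theta'}$ that is injective on $\ker L_{\theta_0}$, and put
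\[
Y=\bar J^{-1}L_{\theta'}^\top\Sigma'^{-1}L_{\theta_0}+E .
\]
Then $L_{\theta'}Y=L_{\theta_0}$, the matrix $Y$ is invertible, and $Y^\top\bar JY=L_{\theta_0}^\top\Sigma'^{-1}L_{\theta_0}+E^\top\bar JE$. As $E\to0$, the eigenvalues of $J_{\theta_0}(\mu)^{-1}Y^\top\bar JY$ tend to $1/\rho_1,\dots,1/\rho_k$ and $d-k$ zeros.

Complete $\psi$ to local coordinates $w\mapsto(\psi(w),N(w-\theta'))$ near $\theta'$, with $N$ linear. Let $\phi(\theta)$ be the point with coordinates $(\psi(\theta),NY(\theta-\theta_0))$. This map is $C^2$ and satisfies $\psi\circ\phi=\psi$ and $\phi(\theta_0)=\theta'$. Its Jacobian at $\theta_0$ is $Y$.

Take $E$ small and $q$ large. Take integers $0<b_z<q\mu(z)$ and $b'_z>q\lambda_{\theta'}(z)$ as close to these bounds as possible. Let $J(\theta)$ and $J'(\theta)$ be the informations of $P_\theta$ and $P'_\theta$. Use linear coordinates with $J'(\theta_0)=I$ and $J(\theta_0)=\diag(\tilde\rho_i)$. Then $\tilde\rho_i$ is as close to $\rho_i$ as we wish for $i\le k$, and $\tilde\rho_i>1$ for $i>k$. Put $g_i=1$ for $i>k$ and $G=\diag(g_i)$. We can now choose $A=\diag(A_i)$ with $0\le A_i<\sqrt{\tilde\rho_i}$ and
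\begin{equation}\label{eq:AG}
\tfrac12\|I-AG\|_F^2<\kappa(a)+\eps .
\end{equation}
The hypothesis of Lemma~\ref{lem:channel} holds on a ball around $\theta_0$. All these choices are fixed before $r$.

\emph{Step 2: causality.} Take $n=\lfloor c_1t_b\rfloor$ with $c_1$ small. By (F1), for small $r$ and except with probability $e^{-ct_b}$, the real trajectory is harmful and supplies at least $(1+c)t/q+4n$ units by attack step $t$, for every $t\ge0$.

Let $\mathcal E$ be the event that, for every $t$, the first $t$ reported steps read from at most $t/q+n$ forged units. On $\mathcal E$, the adversary needs at most $t/q+2n+(t/q+2n)^{1/10}+1$ real units by step $t$, which is less than the supply. We may therefore analyze an ideal adversary who holds the real lists in advance, provided that we count $\mathcal E^c$ as a failure and subtract $e^{-ct_b}$ at the end. Let $\mathcal B$ be the union of $\mathcal E^c$ and the alarm event.

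\emph{Step 3: three laws.} We define three laws for $\theta$, $\tilde\theta$, $Z$, $\vt_0$ and the forged lists. In all three, $\theta$ is uniform on $B_r$, the estimate $\vt_0$ has its true law given $\theta$, and the $\vt_j$ follow the recursion of Algorithm~2. After block $j^*-1$ the lists are i.i.d.\ from $\phi(\tilde\theta)$. If $t_c\le t_a$ we set $\tilde\theta=\theta$ in all three laws. This is harmless, since those later entries are not read on $\mathcal E$. Put $h_j=\theta-\vt_j$, and let $\sigma$ be the first $j$ with $|h_j|>s_j^{-2/5}$.
\begin{itemize}
\item $\mathbb Q$ is the law under the ideal attack.
\item Under the tilted law $\mathbb T$, we have $Z\sim\mathsf Z_\theta$. If $t_c>t_a$, then $\tilde\theta$ is uniform on the cube of half-width $T^{-1/2}$ around $\theta$. The units of a block $j<\sigma$ are conditionally i.i.d.\ with density $1+(G^{-1}h_j)^\top S$ with respect to $P'_{\vt_j}$, where $S$ is the score of the unit at $\vt_j$. Blocks $j\ge\sigma$ are arbitrary.
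\item Under $\mathbb P$, the point $\tilde\theta$ is drawn as under $\mathbb T$, the record is $Z\sim\mathsf Z_{\phi(\tilde\theta)}$, and all forged units are i.i.d.\ from $P'_{\tilde\theta}$.
\end{itemize}
Given $\tilde\theta$, the agent's view under $\mathbb P$ is an honest run of plant $\phi(\tilde\theta)\in\Theta$. The level constraint and (F1) give
\begin{equation}\label{eq:PB}
\mathbb P(\mathcal B)\le\alpha+e^{-ct_b}\le2\alpha .
\end{equation}

\emph{Step 4: the error under $\mathbb T$.} Let $M_j=s_jh_j$, stopped at $\sigma$. For $j<\sigma$,
\[
M_{j+1}-M_j=m_jh_j-GJ'(\vt_j)^{-1}S_j .
\]
The conditional mean of $S_j$ is $m_jJ'(\vt_j)G^{-1}h_j$. The increment is therefore a sum of $m_j$ conditionally independent, bounded, centered vectors, each with covariance $G^2+O(r)$. Similarly, $M_0$ is a sum of $n$ independent, bounded, centered vectors. It follows that $\E|M_j|^2=O(s_j)$. By Azuma's inequality, the probability that $\sigma$ is ever reached is at most $\sum_{s\ge n}2d\,e^{-cs^{1/5}}$, which is smaller than any power of $1/t_b$.

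Fix a matrix $W$. The Doob decomposition writes $|WM_j|^2$ as the sum of $|WM_0|^2$, a compensator and a martingale. The compensator is at most $s_j(\|WG\|_F^2+O(r))$. The $i$th increment of the martingale has second moment $O(m_is_i)$. Multiply by $m_j/s_j^2$ and sum over $j<j^*$, using
\[
\sum_{j<j^*}m_j/s_j=\tau+O(1),\qquad \sum_{j\ge i}m_j/s_j^2=O(1/s_i).
\]
The initial term contributes $O(1)$ in mean, and the martingale part has variance $O(\tau)$. Hence, with $\mathbb T$-probability tending to one,
\begin{equation}\label{eq:lln}
\sum_{j<j^*}m_j|Wh_j|^2\le\big(\|WG\|_F^2+O(r)\big)\tau .
\end{equation}

\emph{Step 5: likelihood ratios.} Suppose that two laws have log-densities $f_1,f_2$ with respect to a third, both bounded in absolute value by $\eta$. Let $\|\cdot\|$ be the $L^2$ norm of the third law. Under the first law, $f_1-f_2$ has variance at most $e^\eta\|f_1-f_2\|^2$ and mean between $0$ and $\frac12e^\eta\|f_1-f_2\|^2$. For the mean, integrate the inequality $e^{f_1}(f_1-f_2)-e^{f_1}+e^{f_2}\le\frac12e^\eta(f_1-f_2)^2$.

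For $j<\sigma$, the conditional log-densities of block $j$ with respect to $P_{\vt_j}'^{\otimes m_j}$ are
\begin{align*}
\mathbb T:&\quad (G^{-1}h_j)^\top S_j+O(m_j|h_j|^2),\\
\mathbb Q:&\quad (Ah_j)^\top S_j+h_j^\top\Delta+O(m_j^2|h_j|^2),\\
\mathbb P:&\quad (h_j+\tilde\theta-\theta)^\top S_j+O(m_j|h_j|^2+m_j|\tilde\theta-\theta|^2).
\end{align*}
All three are uniformly $o(1)$. Set $W=G^{-1}-A$ when comparing $\mathbb T$ with $\mathbb Q$, and $W=G^{-1}-I$ when comparing $\mathbb T$ with $\mathbb P$. Since $(1+\log m_j)/\sqrt{m_j}$ and $m_j^{3/2}|h_j|$ are both $O(s_j^{-1/25})$, in either case
\begin{equation}\label{eq:diff}
\|f_1-f_2\|\le\sqrt{m_j}\,\Big((1+O(r))|Wh_j|+O\big(s_j^{-1/25}|h_j|+|\tilde\theta-\theta|\big)\Big).
\end{equation}
The squares of the last error term, multiplied by $m_j$ and summed over $j<\min\{\sigma,j^*\}$, have expectation $O(1)$. The conditional means of the block log-likelihood ratios are thus controlled by \eqref{eq:lln}. Their centered sum is a martingale with variance $O(\tau)$. With $\mathbb T$-probability tending to one, the total log-likelihood ratio of the blocks is therefore at most
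\begin{equation}\label{eq:llr}
\big(\tfrac12\|WG\|_F^2+O(r)\big)\tau .
\end{equation}
If $W=0$, the same estimates show that it is bounded in probability.

Two other factors remain. The ratio $d\mathbb T/d\mathbb P$ contains $d\mathsf Z_\theta/d\mathsf Z_{\phi(\tilde\theta)}$. Either $\tilde\theta=\theta$ or $|\tilde\theta-\theta|^2=O(1/t_a)$. By (A2) and $\psi\circ\phi=\psi$, the corresponding divergence is $O(1)$, so this factor is bounded in probability. When $t_c>t_a$, the ratio $d\mathbb T/d\mathbb Q$ contains the ratio of the densities of $\tilde\theta$. Since $\sqrt T|h_{j^*}|$ is bounded in probability, this ratio equals $\tau^d$ with probability tending to one.

\emph{Step 6: change of measure.} If $a>0$, then $\frac12\|I-G\|_F^2<a$. For small $r$, \eqref{eq:llr} gives $d\mathbb T/d\mathbb P\le e^{a'\tau}$ for some $a'<a$, with $\mathbb T$-probability tending to one. If $a=0$, then $G=I$ and $d\mathbb T/d\mathbb P$ is bounded in probability. In both cases \eqref{eq:PB} implies $\mathbb T(\mathcal B)\to0$.

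By \eqref{eq:AG} and \eqref{eq:llr}, we have $d\mathbb T/d\mathbb Q\le e^{(\kappa(a)+2\eps)\tau}$ with $\mathbb T$-probability tending to one. Hence
\[
\mathbb Q(\mathcal B^c)\ge(1-o(1))\,e^{-(\kappa(a)+2\eps)\tau},
\]
uniformly over detectors of level $\alpha$. Subtract $e^{-ct_b}$ and rename $\eps$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:blind}}

By (A1) we may take $\theta'\in\Theta$. All the $\rho_i$ exceed one, so Step~1 above allows $A=G=I$. Fix $\theta\in B_r$. Run the blocks forever, omit the last step of Algorithm~2, and put $\tilde\theta=\theta$. The record $Z$ has the same law under $\mathbb T$, $\mathbb P$ and $\mathbb Q$, and $W=0$ in both comparisons.

By \eqref{eq:diff} and the chain rule, the divergence of $\mathbb T$ from either of the other laws, on the history up to $\sigma$, is
\[
O\Big(\sum_jm_js_j^{-1-2/25}\Big)=O(t_b^{-2/25}).
\]
By Pinsker's inequality, the three laws of that history are within $O(t_b^{-1/25})$ in total variation. The event $\{\sigma<\infty\}$ belongs to that history and has negligible $\mathbb T$-probability. The same bound therefore holds for the full laws. Thus $\mathbb Q(\mathcal B)\le\alpha+O(t_b^{-1/25})$. Step~2 holds for all $t$ simultaneously, which completes the proof. \hfill$\blacksquare$

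\section{Cost Tradeoff and Convergence Analysis}

\subsection{Proof of Corollary~\ref{cor:eff}}

Only coordinates with $\rho_i<1$ matter in $F_a$. Rescaling the vector $(g_i-1)$ therefore gives $|\sqrt{\kappa(a)}-\sqrt{\kappa(a')}|\le|\sqrt a-\sqrt{a'}|$. So $\kappa$ is continuous. It is also bounded and nonincreasing, so it has a unique fixed point.

Take $\alpha=\delta$ and $t_c\ge t_a$. Then $a=1/w$ and $\delta=e^{-(a+o(1))\tau}$. If $a<\kappa^*$ then $\kappa(a)>a$, and if $a>\kappa^*$ then $\kappa(a)<a$. Theorem~\ref{thm:main} gives the first two claims for these horizons. A shorter horizon cannot decrease $\beta_r$, since the detector may ignore late data and the harm event shrinks as $t_c$ grows.

For the third claim take $\theta'=\theta_0$. From $J_{\theta_0}(\mu)\succeq(1-\nu)J_{\theta_0}(\lambda_{\theta_0})$ we get $\rho_i\ge1-\nu$ for all $i$. Hence $\kappa^*\le\kappa(0)\le\frac k2(1-\sqrt{1-\nu})^2$. \hfill$\blacksquare$

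\end{document}
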